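# Random Recourse Can Force Tower-Sized Decisions in Linear Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hanasusanto, Kuhn and Wiesemann (*Mathematical Programming*, 159:557–569, 2016) proved that highly accurate decisions of linear two-stage stochastic programs with uniformly distributed data are #P-hard to find, and they gave evidence that random recourse is harder than fixed recourse. We separate the two cases unconditionally through the size of the decisions. We construct a program with random recourse, $n$ unbounded first-stage variables, one random variable and coefficients in $\{-1,0,1\}$ in which every decision that attains 1% of the optimal value exceeds an exponential tower of height $n-O(1)$. The program has relatively complete recourse, and it is stable: its value stays finite when the first-stage costs are perturbed. For programs with a given stability margin we prove a matching upper bound on the height, whereas polynomially many bits suffice under fixed recourse. Without stability, the worst-case size of $\epsilon$-optimal decisions under fixed recourse grows like $\epsilon^{-(2^n-1)}$, and any algorithm for random recourse would decide whether two semialgebraic sets have equal volume.

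**Keywords:** stochastic programming; random recourse; bit complexity.

## 1 Introduction

The subject of this paper is the stochastic program

$$
\begin{aligned}
\text{maximize}\quad & f(x)=c^\top x+\mathbb E[Q(x,\tilde\xi)]\\
\text{subject to}\quad & Ax\le b,\ \ x\in\mathbb R^n,
\end{aligned}
\tag{1a}
$$

in which $\tilde\xi$ is uniform on $[0,1]^k$ and $Q(x,\xi)$ is the value of

$$
\begin{aligned}
\text{maximize}\quad & q(\xi)^\top y\\
\text{subject to}\quad & T(\xi)x+W(\xi)y\le h(\xi).
\end{aligned}
\tag{1b}
$$

The data are rational, and $q,T,W,h$ are affine in $\xi$. The recourse is *fixed* if $W$ is constant and *random* otherwise. We put $Q=-\infty$ when (1b) is infeasible. A decision $x$ is *feasible* if $Ax\le b$ and the negative part of $Q(x,\cdot)$ is integrable. When the optimal value $f^\star$ is finite, we follow [7] and call a feasible $x$ *$\epsilon$-optimal* if $f^\star-f(x)\le\epsilon\max\{|f^\star|,1\}$.

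The complexity of (1) was first studied by Dyer and Stougie [5]. Hanasusanto, Kuhn and Wiesemann [7] repaired their argument and showed that finding an $\epsilon$-optimal decision is #P-hard under fixed recourse when $\epsilon$ is exponentially small. For random recourse they gave two stronger results. Evaluating $f$ is strongly #P-hard, and without relatively complete recourse an $\epsilon$-optimal decision is NP-hard to find for inverse polynomial $\epsilon$. Buchheim [2] has since proved strong #P-hardness for fixed recourse too, so the first of these results no longer distinguishes the two models.

We show that the hardness of finding decisions can be strengthened to unconditional lower bounds, and that these do distinguish the models. The reason is that a random recourse matrix can turn linear data into a relative entropy.

**Proposition 1.** *Let $u,v>0$. For every $\xi\in[0,1]$, the value of*

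$$
\min\{y:\ \xi y+w\ge v,\ \ \xi w\le u,\ \ y,w\ge0\}
$$

*lies in $[0,v^2/(4u)]$. Its expectation is $\Phi(v,u)=v\ln(v/u)-v+u$ if $v\ge u$, and $\Phi(v,u)=0$ otherwise. For every $p>0$,*

$$
pv-\Phi(v,u)\le(e^p-1)u,\qquad\text{with equality if and only if }v=e^pu. \tag{2}
$$

*Proof.* The value is $0$ at $\xi=0$ and $(v/\xi-u/\xi^2)_+$ elsewhere. This gives the bound, and integration over $[u/v,1]$ gives $\Phi$. The left side of (2) has derivative $p-(\ln(v/u))_+$ in $v$, so its only maximizer is $v=e^pu$. □

By (2), one first-stage variable converts a price $p$ into the price $e^p-1$, and such conversions can be chained. With five first-stage variables we obtain a program in which every decision that earns 1% of the optimal value has more than $10^{41}$ digits.

This program is not close to being unbounded. In the spirit of Renegar [10], we call (1) *$\gamma$-stable*, for $\gamma\in(0,1]$, if its optimal value is finite whenever $c$ is replaced by a vector $c'$ with $\|c'-c\|_1\le\gamma$. Our program is $1$-stable.

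Large solutions are familiar in nonlinear convex optimization. Khachiyan's constraints $x_j\ge x_{j-1}^2$ produce doubly exponential solutions of semidefinite programs, see [9], and the constraints $x_j\ge e^{x_{j-1}}$ evidently produce towers. Our examples are modelled on these chains, and (2) is the classical duality of geometric programming [4]. Our contribution is to obtain this growth from the expectation of a linear program, and to prove matching upper bounds. We are not aware of earlier bounds of either kind for (1).

Section 2 treats fixed recourse. There, stable programs have decisions of polynomial bit length, and the sharp growth rate for general programs is $\epsilon^{-(2^n-1)}$. Section 3 contains the main result: for stable programs with random recourse, each first-stage variable can add one level to a tower of exponentials, and no more than one. That section also treats a bounded first stage and programs that are not stable. Section 4 discusses the scope of the results.

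**Notation** We write $\|\cdot\|$ for the maximum norm, $a_+=\max\{a,0\}$, and $\mathbb I_{\mathcal E}$ for the indicator of $\mathcal E$. Let $\exp_0(t)=t$ and $\exp_{j+1}(t)=e^{\exp_j(t)}$. The integer $N\ge2$ bounds all dimensions and the bit length of $(A,b,q,T,W,h)$. For $z=(x,x_0)\in\mathbb R^{n+1}$ we set $c^\top z=c^\top x$ and $R(\xi)z=h(\xi)x_0-T(\xi)x$, and we define $Q(z,\xi)=\sup\{q(\xi)^\top y:W(\xi)y\le R(\xi)z\}$. A decision $x$ is identified with $(x,1)$ as an argument of $f$ or $Q$.

## 2 Decisions under Fixed Recourse

We begin with the lower bound. With $x_0=1$ and a scalar $\tilde\xi$, consider

$$
\text{maximize}\quad -\sum_{j=1}^n\mathbb E\big[(x_{j-1}-\tilde\xi x_j)_+\big]\qquad\text{subject to}\quad x\ge0. \tag{3}
$$

This is an instance of (1) with fixed recourse and coefficients in $\{-1,0,1\}$, and its second stage is always feasible.

**Theorem 1.** *Problem (3) has optimal value $0$, which is not attained. For $0<\epsilon<1/2$, every $\epsilon$-optimal decision satisfies $x_n\ge(2\epsilon)^{-(2^n-1)}$.*

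*Proof.* For $u>0$, the quantity $\mathbb E[(u-\tilde\xi v)_+]$ equals $u^2/(2v)$ if $v\ge u$, and it is at least $u/2$ otherwise. Hence $f<0$, while $x_j=tx_{j-1}^2$ gives $f(x)=-n/(2t)$ for $t\ge1$. At an $\epsilon$-optimal decision every summand is at most $\epsilon$. Induction yields $x_j\ge x_{j-1}^2/(2\epsilon)\ge1$ for all $j$, and the bound follows. □

The exponent $2^n-1$ is the largest possible. To prove this we shrink the gaps between the scales of a decision while preserving the signs of certain linear forms, an idea related to that of Frank and Tardos [6].

**Theorem 2.** *Suppose that (1) has fixed recourse and a finite optimal value. There is $K\le2^{\mathrm{poly}(N)}$ with the following properties.*

*(i) For each $\epsilon\in(0,1]$, some $\epsilon$-optimal decision satisfies $\|x\|\le(K/\epsilon)^{2^n-1}$.*

*(ii) If (1) is $\gamma$-stable, every $1$-optimal decision satisfies $\|x\|\le K(1+\|c\|_1)/\gamma$.*

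*Proof.* A *circuit* is a nonzero vector $w$ of minimal support with $W^\top w=0$, scaled to coprime integers. Every vector in the kernel of $W^\top$ is a nonnegative combination of circuits that conform to it in sign [11]. Thus $Wy\le r$ is solvable if and only if $w^\top r\ge0$ for all nonnegative circuits. Likewise, a point $\pi$ of $\Pi(\xi)=\{\pi\ge0:W^\top\pi=q(\xi)\}$ minimizes $\pi^\top r$ if and only if $w^\top r\ge0$ for all circuits with $w_i\ge0$ wherever $\pi_i=0$. Both conditions depend on $r$ only through the signs of the numbers $w^\top r$.

As $f^\star$ is finite, $\Pi(\xi)$ is almost surely nonempty. Let $\hat Q(z,\xi)$ be the minimum of $\pi^\top R(\xi)z$ over its vertices. This function is positively homogeneous in $z$, and it equals $Q$ when the second stage is feasible.

For a given $x$, the realizations with a feasible second stage form a closed convex set. Hence $x$ is feasible if and only if $Ax\le b$ and (1b) is feasible at every vertex of the cube. Let $\mathcal A$ consist of the following linear forms in $z$: the coordinates, the rows of $bx_0-Ax$, and the forms $w^\top R(v)z$ for all circuits $w$ and all $v\in\{0,1\}^k$. The feasible decisions form a polyhedron, and membership in it depends only on the signs of these forms.

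By the standard size estimates for linear systems [12], we can choose $K_1\le2^{\mathrm{poly}(N)}$ that bounds $n$, $k$, the number of circuits, and the Lipschitz constants of all $\hat Q(\cdot,\xi)$ and all forms in $\mathcal A$. We can also ensure two further properties.

- If $L$ is an intersection of kernels of forms in $\mathcal A$, and $a\in\mathcal A$ does not vanish on $L$, then some $v\in L$ has $a(v)=1$ and $\|v\|\le K_1$.
- Every feasible $(x,1)$ equals $u+d$, where $u$ is feasible, $\|u\|\le K_1$, and $d$ is a recession direction.

Along a feasible ray $u+td$ we have

$$
f(u+td)=c^\top u+t\,\sigma(d)+\mathbb E[r(t,\tilde\xi)],\qquad |r(t,\xi)|\le K_1\|u\|, \tag{4}
$$

where $\sigma(d)=c^\top d+\mathbb E[\hat Q(d,\tilde\xi)]$ and $r(t,\xi)=\hat Q(u+td,\xi)-t\hat Q(d,\xi)$. Finiteness of $f^\star$ forces $\sigma(d)\le0$, and $\gamma$-stability forces $\sigma(d)\le-\gamma\|d\|$.

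For (ii), put $K_2=K_1^2(1+\|c\|_1)$ and decompose a feasible decision as $u+d$ with $\|u\|\le K_1$. By (4), $f(u+d)\le K_2-\gamma\|d\|$ and $f(u)\ge-K_2$. Thus $|f^\star|\le K_2$, and a $1$-optimal decision has $\|d\|\le3K_2/\gamma$.

For (i), start with a feasible $z=(x,1)$ such that $f(z)\ge f^\star-\epsilon/2$. We maintain a decomposition $z=u+d$ with $\|u\|\le U$ and $d\in L$. Initially $u=(0,1)$, $U=1$ and $L=\{x_0=0\}$. While $d\ne0$, let $S=16K_1^5U^2/\epsilon$, and let $S'$ be the least nonzero value of $|a(d)|$ over $a\in\mathcal A$.

If $S'>S$, replace $d$ by $(S/S')d$. The previous decision is then $u+t_0d$ for some $t_0>1$. Since $S>K_1U$, each form in $\mathcal A$ has constant sign on the ray $\{u+td:t\ge1\}$. The whole ray is therefore feasible.

To bound the loss, call $\xi$ *bad* if $|w^\top R(\xi)d|\le K_1U$ for some circuit $w$ such that $w^\top R(\cdot)d$ is not identically zero. Such an affine function has modulus at least $S$ at a vertex of the cube. If its modulus is at most $K_1U\le S/2$ somewhere on the cube, one of its slopes has modulus at least $S/(2k)$. By a union bound, the bad realizations have probability at most $4K_1^3U/S$.

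For almost every other $\xi$, one dual vertex is optimal along the entire ray. Then $r(\cdot,\xi)$ is affine and bounded on $[1,\infty)$, hence constant. Now (4) and $\sigma(d)\le0$ give

$$
f(u+d)\ \ge\ f(u+t_0d)-2K_1U\cdot\frac{4K_1^3U}{S}\ \ge\ f(u+t_0d)-\frac{\epsilon}{2n}.
$$

Whether or not $d$ was rescaled, some $a\in\mathcal A$ now satisfies $0<|a(d)|\le S$. Choose $v\in L$ with $a(v)=1$ and $\|v\|\le K_1$. Move $a(d)v$ from $d$ to $u$, and replace $L$ by $L\cap\ker a$. With $K=17K_1^6$, the new $u$ has norm at most $U+K_1S\le(K/\epsilon)U^2$, and we take the latter as the new $U$.

The dimension of $L$ drops in each round. After at most $n$ rounds we have $d=0$, $f(z)\ge f^\star-\epsilon$ and $U\le(K/\epsilon)^{2^n-1}$. □

Part (ii) also bounds the bit length. The function $f$ is $(\|c\|_1+K_1)$-Lipschitz on the feasible polyhedron. Intersect this polyhedron with an integral box given by (ii), write an optimal decision as a convex combination of $n+1$ vertices, and round the weights. The result is an $\epsilon$-optimal decision whose bit length is polynomial in $N$, $\log(2+\|c\|_1)$, $\log(1/\gamma)$ and $\log(1/\epsilon)$.

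## 3 Decisions under Random Recourse

With $x_0=1$, a parameter $\theta\ge1$ and a scalar $\tilde\xi$, consider

$$
\begin{aligned}
\text{maximize}\quad & \theta x_n+\mathbb E[Q(x,\tilde\xi)]\\
\text{subject to}\quad & x_1,\dots,x_n\ge1,
\end{aligned}
\tag{5}
$$

where the second-stage problem is

$$
\begin{aligned}
\text{maximize}\quad & -(y_1+\dots+y_n)\\
\text{subject to}\quad & \xi y_j+w_j\ge x_j,\quad \xi w_j\le x_{j-1},\quad y_j,w_j\ge0\qquad(j=1,\dots,n).
\end{aligned}
$$

By Proposition 1, $Q(x,\cdot)$ is finite and bounded on $[0,1]$ for every admissible $x$. In particular, the recourse is relatively complete.

**Theorem 3.** *Let $p_n=\theta$ and $p_{j-1}=e^{p_j}-1$ for $j=n,\dots,1$. Problem (5) is $1$-stable and has a unique optimal decision, with value $f^\star=p_0$. For $\epsilon<1$, every $\epsilon$-optimal decision satisfies $x_n\ge(1-\epsilon)f^\star/\theta$. Moreover,*

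$$
f^\star\ge\exp_n(\theta-1)\ \text{ if }\theta\ge2,\qquad f^\star\ge\exp_{n-2}(3)\ \text{ if }\theta=1\text{ and }n\ge2 .
$$

*Proof.* Proposition 1 gives $f(x)=\theta x_n-\sum_j\Phi(x_j,x_{j-1})$ and

$$
p_jx_j-\Phi(x_j,x_{j-1})\le p_{j-1}x_{j-1}\qquad(j=1,\dots,n).
$$

Summing yields $f(x)\le p_0$. Equality holds exactly when $x_j=e^{p_j}x_{j-1}$ for all $j$, and this decision is feasible.

For an arbitrary cost vector $c$, the same argument gives a finite upper bound if we take $p_n=1+|c_n|$ and $p_{j-1}=e^{p_j}-1+|c_{j-1}|$, where $c_0=0$. This proves stability. The bound on $x_n$ follows from $f(x)\le\theta x_n$ and $f^\star\ge1$.

Finally, $e^{p+1}-1\ge e^p+1$ for $p\ge1$. For $\theta\ge2$, induction therefore gives $p_{n-j}\ge\exp_j(\theta-1)+1$. For $\theta=1$, we start the same induction from $p_{n-2}>4$. □

For $\theta=1$ all coefficients lie in $\{-1,0,1\}$. The optimal values for $n=1,2,3,4$ are approximately $1.72$, $4.57$, $96.02$ and $5.0\cdot10^{41}$. For $n=5$ the value exceeds $10^{2\cdot10^{41}}$, as announced in the introduction. No algorithm that outputs $0.99$-optimal decisions in binary can have its running time bounded by a tower of fixed height.

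Sampling fails on (5) even if arithmetic on large numbers is free.

**Corollary 1.** *The probability that the sample average approximation of (5) with $S$ samples has a finite optimal value of at least $f^\star/2$ is at most $S\sqrt{2/f^\star}$.*

*Proof.* Let $\mu>0$ be the smallest sample, let $\hat f$ be the sampled objective, and let $\hat f_0$ be its counterpart with $x_0=0$. Then $\hat f_0$ is positively homogeneous and $\hat f_0\le\hat f\le\hat f_0+\mu^{-2}$. If $\hat f$ is bounded above, then $\hat f_0\le0$ on the feasible set, so $\hat f\le\mu^{-2}$. The event in question thus requires $\mu\le\sqrt{2/f^\star}$. □

We next show that no stable program produces a taller tower. Call a quantity *elementary* if it is at most $\exp_\ell(N)$ for an absolute constant $\ell$. The letters $C,C_1,\dots$ denote elementary positive integers. A set, point or function is *tame* if it, or its graph, is defined by a first-order formula of elementary length over the ordered field of real numbers, with integer coefficients.

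Quantifier elimination takes doubly exponential time [1]. A tame set is therefore described by polynomial inequalities whose number, degrees and coefficients are elementary. We use the following standard consequences of this fact and of cell decomposition [1].

- **(T1)** A nonempty tame set contains a tame point, and tame points have elementary norm.
- **(T2)** Let $\varphi(p,t)$ be tame, with $t$ scalar. For each $p$, the domain of $\varphi(p,\cdot)$ splits into at most $C$ points and intervals on which the function is monotone. If it is defined for all large $t$, it is eventually zero or asymptotic to $at^\alpha$, where $a\ne0$ and $\alpha$ is a ratio of integers of modulus at most $C$. Here $C$ is independent of $p$.
- **(T3)** A nondecreasing tame function $\psi:[2,\infty)\to\mathbb R$ satisfies $\psi(s)\le s^C$ for all $s\ge2$.
- **(T4)** The discontinuities of a semialgebraic function on a nonempty semialgebraic set $Z$ form a set of dimension less than $\dim Z$, where $\dim\emptyset=-1$.

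To derive (T3), note that (T2) gives $\psi(s)\le s^{C_1}$ beyond a threshold $s^*\ge1$, which (T1) allows us to take elementary. Then $\psi(s)\le\psi(s^*s)\le(s^*s)^{C_1}$.

The next lemma controls the speed at which a tame integral converges or diverges. The underlying principle, that integrating semialgebraic functions introduces only logarithmic factors, is due to Comte, Lion and Rolin [3]. We need an effective version and prove it directly.

**Lemma 1.** *Let $g(z,M,\xi)\in[0,M]$ be tame and nondecreasing in $M\ge2$. Put $I(z,M)=\mathbb E[g(z,M,\tilde\xi)]$ and $I(z)=\lim_{M\to\infty}I(z,M)$. The set $\{z:I(z)<\infty\}$ is tame. Moreover, there is a real-valued tame function $\omega\ge1$ such that, whenever $\rho\ge1$ and $M\ge e^{\rho\omega(z)}$,*

$$
I(z,M)\ge I(z)-1/\rho\ \text{ if }I(z)<\infty,\qquad I(z,M)\ge\rho\ \text{ if }I(z)=\infty .
$$

*Proof.* Let $\varphi(t)\in[0,2M]$ be a tame function on $[0,1]$, possibly depending on parameters, and define

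$$
\varphi^\flat=\sup_{0\le a<b\le1}\ (b-a)\inf_{a<t<b}\varphi(t).
$$

By (T2), each set $\{\varphi>\lambda\}$ with $\lambda>0$ is a union of at most $C$ intervals, each of length at most $\varphi^\flat/\lambda$. Integrating over $\lambda\in[1/M,2M]$ gives

$$
\varphi^\flat\le\int_0^1\varphi(t)\,\mathrm dt\le\frac1M+C\ln(2M^2)\,\varphi^\flat .
$$

Apply the operation $\flat$ to $g(z,2M,\xi)-g(z,M,\xi)$ in the variables $\xi_k,\dots,\xi_1$ in turn, and call the result $m(z,M)$. Each step uses a bounded number of copies of the previous formula. All the functions obtained are thus tame, with a common constant $C$. By Fubini's theorem,

$$
m(z,M)\le I(z,2M)-I(z,M)\le\big(C\ln(2M^2)\big)^k\big(m(z,M)+k/M\big). \tag{6}
$$

By (T2), there is $C_1$ such that for each $z$ and all sufficiently large $\tau$, one of the following holds:

$$
\text{(a) } m(z,M)\le M^{-1/C_1}\ \text{ for all }M\ge\tau;\qquad\text{(b) } m(z,M)\ge1/\tau\ \text{ for all }M\ge\tau .
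$$

Let $\tau(z)$ be one plus the infimum of all such $\tau\ge2$. This function is tame, and so is the set of $z$ in case (a).

In case (a), summing the upper bound in (6) over $M,2M,4M,\dots$ gives $I(z)\le I(z,M)+C_2M^{-1/C_2}$ for $M\ge\tau(z)$. In case (b), the lower bound gives $I(z,2^i\tau(z))\ge i/\tau(z)$ for all $i\in\mathbb N$. So (a) holds exactly when $I(z)<\infty$.

Take $\omega=2\tau+C_2^2$, and let $M\ge e^{\rho\omega}$. Then $M\ge\tau$ and $C_2M^{-1/C_2}\le C_2e^{-\rho C_2}\le1/\rho$, which settles case (a). Also $M\ge e^{2\rho\tau}\ge2^{\lceil\rho\tau\rceil}\tau$, which settles case (b). □

Applying the lemma without the parameter $z$ to $g=\min\{|\varphi|,M\}$, and using (T1), we see that every integrable tame function $\varphi$ satisfies

$$
\mathbb E|\varphi(\tilde\xi)|\le C. \tag{7}
$$

We can now prove the upper bound. It does not require relatively complete recourse.

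**Theorem 4.** *Let (1) be $\gamma$-stable, and put $\kappa=2+\|c\|_1+1/\gamma$. Then $|f^\star|$ and the norm of every $1$-optimal decision are at most $\exp_n(\kappa^C)$, where $C$ is elementary in $N$ and independent of $c$ and $\gamma$.*

By Theorem 3 with $\theta\to\infty$, the height $n$ cannot be lowered.

*Proof.* We show that the homogenized objective is negative near the directions at infinity, and we bound the width of this neighbourhood by induction on dimension.

*Step 1: homogenization.* The set $X$ of feasible decisions is convex. It is tame by Lemma 1, applied to $g=\min\{(-Q)_+,M\}$. Since $f^\star<\infty$, the function $Q(x,\cdot)$ is integrable for each $x\in X$. By (T1) and (7), some $\bar x\in X$ has $|f(\bar x)|\le C\kappa$.

Let $\mathcal K$ be the closure of the cone generated by $X\times\{1\}$. For almost every $\xi$, the function $Q(\cdot,\xi)$ is finite on a fixed countable dense subset of $X\times\{1\}$. By linear programming duality, it is then finite, continuous and superadditive on a closed polyhedral cone that contains $\mathcal K$. On the tame null set of those $\xi$ for which $Q(\cdot,\xi)$ is not finite on $\mathcal K$, we redefine it to be zero.

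Let $B=\{z\in\mathcal K:\|z\|\le1\}$ and $H(\xi)=\max_{z\in B}Q(z,\xi)\ge0$. Choose $\bar z$ in the relative interior of $\mathcal K$, and a polytope $P$ in that relative interior which is a relative neighbourhood of $\bar z$. After scaling both, $\bar z-B\subseteq P$. Superadditivity and concavity give

$$
H(\xi)\le Q(\bar z,\xi)-\min\{Q(v,\xi):v\text{ is a vertex of }P\}.
$$

Points in the relative interior of $\mathcal K$ are multiples of points of $X\times\{1\}$, so the right side is integrable. By (7), $\mathbb E[H]\le C$.

For $z\in B$, define $G(z)=\mathbb E[H-Q(z,\cdot)]\in[0,\infty]$ and $F(z)=c^\top z+\mathbb E[H]-G(z)$. With $\hat x=(x,1)/\|(x,1)\|$ we have

$$
f(x)=\|(x,1)\|\,F(\hat x)\qquad(x\in X). \tag{8}
$$

The directions at infinity form the compact tame set $Z=\{z\in\mathcal K:x_0=0,\ \|z\|=1\}$, which has dimension at most $n-1$.

We claim that $F\le-\gamma$ on $Z$. Let $z=(d,0)\in Z$ with $F(z)>-\infty$. Then $Ad\le0$, and superadditivity shows that $\bar x+td$ is feasible with $f(\bar x+td)\ge f(\bar x)+tF(z)$ for all $t\ge0$. Changing one entry of $c$ by $\pm\gamma$ raises this slope by $\gamma$. Stability therefore gives $F(z)+\gamma\le0$.

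*Step 2: a neighbourhood of one direction.* Apply Lemma 1, for $z\in B$, to

$$
g(z,M,\xi)=\min\Big\{M,\ \min_{z'\in B,\ \|z'-z\|\le1/M}\big(H(\xi)-Q(z',\xi)\big)\Big\}.
$$

Continuity and monotone convergence give $I(z)=G(z)$. Also $G(z')\ge I(z,M)$ for all $z'\in B$ with $\|z'-z\|\le1/M$. Put

$$
\rho=4\big(1+\|c\|_1+\mathbb E[H]+|f(\bar x)|\big)/\gamma\ \le\ \kappa^{C}.
$$

With the function $\omega$ of the lemma, we obtain

$$
z\in Z,\quad z'\in B,\quad \|z'-z\|\le e^{-\rho\omega(z)}\quad\Longrightarrow\quad F(z')\le-\gamma/2. \tag{9}
$$

Indeed, if $G(z)<\infty$, then $F(z')\le F(z)+(\|c\|_1+1)/\rho\le-\gamma/2$. If $G(z)=\infty$, then $F(z')\le\|c\|_1+\mathbb E[H]-\rho\le-1$.

*Step 3: a neighbourhood of all directions.* Let $Z_n=Z$. For $j=n,\dots,1$, let $Z_{j-1}$ consist of the points of $Z_j$ at which the restriction of $\omega$ to $Z_j$ is not locally bounded. These sets are compact. By (T4), $\dim Z_j\le j-1$, so $Z_0=\emptyset$. The formula for $Z_{j-1}$ uses a bounded number of copies of those for $Z_j$ and $\omega$, and there are only $n\le N$ steps. Hence all $Z_j$ are tame, with a common bound on the formula length.

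With $\operatorname{dist}(\cdot,\emptyset)=\infty$ and $\sup\emptyset=0$, define

$$
\begin{aligned}
\psi_j(s)&=\sup\{\omega(z):z\in Z_j,\ \operatorname{dist}(z,Z_{j-1})\ge1/(2s)\},\\
\psi(s)&=\sup\{\|(x,1)\|:x\in X,\ \operatorname{dist}(\hat x,Z)\ge1/s\}.
\end{aligned}
$$

The first supremum is finite because $\omega$ is locally bounded on the compact set in question. The second is finite because all limit points of $\hat x$ as $\|x\|\to\infty$ lie in $Z$. These functions are tame, nondecreasing and independent of $c$ and $\gamma$. By (T3), there is an elementary integer $D\ge2$ such that all of them are at most $s^{D-1}$ for $s\ge2$.

Set $s_0=\rho$ and $s_j=\exp(s_{j-1}^D)$, so that $s_j\ge2s_{j-1}$. We claim that $F(z')\le-\gamma/2$ whenever $z'\in B$ lies within distance $1/s_j$ of a point $z\in Z_j$. This is vacuous for $j=0$. For $j\ge1$ there are two cases.

- If $\operatorname{dist}(z,Z_{j-1})<1/(2s_{j-1})$, then $z'$ is within $1/s_{j-1}$ of $Z_{j-1}$, and the induction hypothesis applies.
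- Otherwise $\rho\,\omega(z)\le\rho\,\psi_j(s_{j-1})\le s_{j-1}^D$, and (9) applies.

*Step 4: the bound.* If $x\in X$ and $\|(x,1)\|>s_n^{D-1}$, then $\hat x$ is within $1/s_n$ of $Z$. By (8) and Step 3, $f(x)\le-\gamma\|(x,1)\|/2<-\gamma\rho/2$. Such a decision is not $1$-optimal, because $1$-optimal decisions satisfy $f(x)\ge-1-2|f(\bar x)|\ge-\gamma\rho/2$.

All other feasible decisions have $f(x)\le(\|c\|_1+\mathbb E[H])s_n^{D-1}\le s_n^D$. Since $f^\star\ge f(\bar x)\ge-\rho$, both quantities in the theorem are at most $s_n^D$. Finally, $s_{j-1}^D\ge2D$ implies $s_j^{2D}\le\exp(s_{j-1}^{2D})$. Therefore $s_n^D\le\exp_n(\rho^{2D})$, which has the required form. □

The size of the output determines the running time up to a constant number of levels.

**Corollary 2.** *Consider $\gamma$-stable instances in which every $x$ with $Ax\le b$ is feasible. Let $c$, $\gamma$ and $\epsilon\in(0,1]$ be given with at most $N$ bits. An $\epsilon$-optimal decision can be computed in time $\exp_{n+O(1)}(N)$. For each fixed $n$ and all large $N$, any algorithm that outputs one in binary needs time at least $\exp_{n-1}(N)$ in the worst case.*

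*Proof.* The lower bound follows from Theorem 3 with $\theta=2^{\lfloor N/2\rfloor}$, $\gamma=1$ and $\epsilon=1/2$.

For the upper bound, let $\Lambda\le\exp_{n+O(1)}(N)$ be an integer that exceeds the bound of Theorem 4. In this proof, elementary refers to $N+\Lambda$ in place of $N$. It suffices to give an algorithm with elementary running time.

At a feasible rational point of elementary bit length, $f$ can be evaluated within $\epsilon/4$ in elementary time; compare [15]. Indeed, by Lemma 1, clipping $Q(x,\cdot)$ to $[-M,M]$ changes its mean by at most $\epsilon/8$ for an elementary $M$. By (T2), the clipped function has elementary variation along every axis-parallel line. A Riemann sum on a grid of elementary size thus has error at most $\epsilon/8$.

Let $v_1,\dots,v_J$ be the vertices of $\{x:Ax\le b,\ \|x\|\le\Lambda\}$. Some convex combination $x=\sum_i\lambda_iv_i$ has $f(x)\ge f^\star-\epsilon/4$. By (7), there is an elementary integer $E$ with $(\Lambda+\max_i|f(v_i)|)/E\le\epsilon/4$. Choose multiples $\lambda_i'$ of $1/(JE)$ that sum to one and satisfy $\lambda_i'\ge(1-1/E)\lambda_i$. Concavity gives $f(\sum_i\lambda_i'v_i)\ge f(x)-\epsilon/4$. Evaluating all combinations with this denominator and returning the best one yields an $\epsilon$-optimal decision. □

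Two questions remain: what happens if the first stage is bounded, and what happens without stability. Both use the following device, which extends the indicator construction in [7, Section 3].

**Lemma 2.** *Let $\sigma(\xi)$ be a finite sum of terms $(P/P')\,\mathbb I_{\{P_1>0,\dots,P_r>0\}}$ with nonzero rational polynomials. For a variable $v\ge0$, there are second-stage constraints that, for almost every $\xi$, are solvable and force $v'=\sigma(\xi)v$. Their size is polynomial in the description of $\sigma$, with exponents written in unary.*

*Proof.* Sums and chains of equations $y'=\xi_iy$ multiply a variable by a polynomial. Whenever $P_1(\xi)\ne0$, the system

$$
v=v_1+v_2,\qquad v_1=P_1(\xi)y_1,\qquad v_2=-P_1(\xi)y_2,\qquad v_1,v_2,y_1,y_2\ge0
$$

is solvable and forces $v_1=\mathbb I_{\{P_1>0\}}v$. Repeat this for $P_2,\dots,P_r$, and call the result $\bar v$. The equation $P'(\xi)v''=P(\xi)\bar v$ then produces one term, and we add the terms. □

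A bounded first stage does not restore polynomial bit length.

**Proposition 2.** *For every $k$ there is an instance of (1) with random recourse, size $\mathrm{poly}(k)$ and feasible set $[0,1]$ in which, for all $\epsilon<1$, every rational $\epsilon$-optimal decision has a denominator of at least $2^{k-1}$ bits.*

*Proof.* Let $\beta=2^{-2^{k-1}}$, and let $\mathcal E$ be the event that $1/4<\xi_1<1/2$ and $\xi_j^2/2<\xi_{j+1}<\xi_j^2$ for all $j<k$. On $\mathcal E$ we have $a_j<\xi_j<2^{-2^{j-1}}$, where $a_j=2\cdot8^{-2^{j-1}}$. Hence $\beta^3<\xi_k<\beta$ on $\mathcal E$, and $\mathbb P[\mathcal E]\ge\prod_ja_j\ge\beta^6$.

Take $c=0$, and use Lemma 2 to realize $Q(x,\xi)=\mathbb I_{\mathcal E}\,\xi_k^{-9}\min\{x,2\xi_k-x\}$ almost surely. Then $f^\star$ is finite and $f(\beta^3)\ge1$, whereas $f(x)\le0$ for $x=0$ and for $x\ge2\beta$. Every $\epsilon$-optimal decision therefore lies in $(0,2\beta)$. □

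Finally, one might hope to remove $\gamma$ from Theorem 4, as Theorem 2(i) does for fixed recourse. This would settle the following problem.

**VOLUME EQUALITY**

**Instance.** Two sets $S_1,S_2\subseteq[0,1]^d$, each given by a Boolean combination of polynomial inequalities with rational coefficients.

**Question.** Do $S_1$ and $S_2$ have the same volume?

This is the geometric form [14] of the equality problem for periods posed by Kontsevich and Zagier [8]. To our knowledge, it is not known to be decidable.

**Theorem 5.** *Consider the instances of (1) in which every $x$ with $Ax\le b$ is feasible and the optimal value is finite and attained. Suppose that an algorithm returns, for each of them, a $1/2$-optimal decision or merely an upper bound on the norm of one. Then VOLUME EQUALITY is decidable.*

*Proof.* Let $\sigma=(\mathbb I_{S_1}-\mathbb I_{S_2})/2$, and let $\delta\in[-1/2,1/2]$ be its mean. Outside a null set, $\sigma(\xi)$ and $\sigma(\xi)\sigma(\xi')$ have the form required by Lemma 2. We can therefore construct a program with first-stage constraints $0\le2u\le t$, random vector $(\tilde\xi,\tilde\xi',\tilde\zeta)$ and objective

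$$
f(u,t)=2\delta u-\delta^2t-\mathbb E\big[(2u-\tilde\zeta t-1/\tilde\zeta)_+\big].
$$

If $\delta\le0$, the origin is optimal. Now let $\delta>0$. For $t>0$, the expectation is at least

$$
\mathbb E[(2u-\tilde\zeta t)_+]-\mathbb E[\min\{2u,1/\tilde\zeta\}]\ \ge\ 2u^2/t-2\sqrt{2u}.
$$

Since $2\delta u-2u^2/t\le\delta^2t/2$, we obtain $f(u,t)\le-\delta^2t/2+2\sqrt t$. As $f$ is continuous, its maximum is attained. The inequality of arithmetic and geometric means gives $f(1/\delta,1/\delta^2)=1$. Hence every $1/2$-optimal decision satisfies $2\delta u\ge f(u,t)\ge1/2$.

The algorithm applies in both cases. From its output we obtain a number $U\ge1$ such that either $\delta\le0$ or $\delta\ge1/(4U)$. A Riemann sum that approximates $\delta$ within $1/(10U)$ tells us which. Repeating the procedure with $S_1$ and $S_2$ exchanged decides whether $\delta=0$. □

## 4 Conclusion

The difference between fixed and random recourse suggested in [7] can be established without any assumption from complexity theory. For stable programs, fixed recourse admits near-optimal decisions of polynomial bit length, while random recourse can require a tower with one level per first-stage variable. Relatively complete recourse does not close this gap. The sampling guarantees of Shapiro and Nemirovski [13] are not contradicted, because they depend on the diameter of the feasible set and on the variability of the recourse function.

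Our unconditional lower bounds concern the size of explicit decisions and, in Corollary 1, the number of samples. They do not show that a yes-or-no question about (1) requires non-elementary time. The tower also relies on an unbounded first stage, and the optimal value of (5) is itself tower-sized. We leave open whether tower-sized decisions can be necessary when the optimal value is of moderate size.
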